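\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\md}{\mathrm{d}}
\numberwithin{equation}{section}

\title{Sharp Rates for Stochastic Approximation with Integrable
Operator-Valued Kernels, and the Necessity of Warm-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of stochastic approximation with operator-valued kernels assumes that $\|K(x,x)\|$ is bounded. We determine what remains under the condition $\iint\|K(x,x')\|^p\le1$, which gives no control of the diagonal. For $p=2$, all the usual polynomial step sizes diverge on one explicit problem. For every $2<p<\infty$ and every source exponent $r>0$, we find the exact exponent of the worst-case prediction error, optimized over deterministic step sizes and averaging rules. We also find the exact exponent for nonincreasing step sizes. The two can differ, so warm-up can improve the polynomial rate of a linear least-squares method. For $p=3$ and $r=2$, nondecreasing steps attain the minimax rate $T^{-2/3}$, while on a single fixed problem no nonincreasing schedule beats $T^{-4/7}$ by more than a power of $\log T$. The upper bounds use no reproducing kernel Hilbert space and cover kernels that are singular on the diagonal.
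\end{abstract}

\section{Introduction}

Let $\X$ be a Polish space, $\Y$ a separable Hilbert space, and $\rho$ a distribution on $\X\times\Y$ with marginal $\rho_\X$ and $\be\|y\|_\Y^2<\infty$. We wish to learn the regression operator $h^\dagger(x)=\be[y\mid x]$ from independent samples $(x_t,y_t)_{t\le T}$. The prediction error of an estimator $h$ is $\|h-h^\dagger\|_2^2$, where $\|\cdot\|_m$ is the norm of $L^m(\X,\rho_\X;\Y)$. Given a kernel $K:\X\times\X\to\mathcal B(\Y)$ with integral operator $L_K$, stochastic approximation is the iteration
\begin{equation}\label{sgd}
h_1=0,\qquad h_{t+1}=h_t+\eta_tK(\cdot,x_t)\bigl(y_t-h_t(x_t)\bigr).
\end{equation}

Yang and Shi \cite[Theorem 2.4]{YS} prove that suitable constant step sizes give prediction error $O(T^{-2r/(2r+1)})$ whenever $h^\dagger\in\operatorname{ran}L_K^r$. Their kernel is an arbitrary operator-valued Mercer kernel with $\sup_x\|K(x,x)\|<\infty$. In a footnote they point to square-integrability of $\|K(x,x')\|$ as a weaker hypothesis, and explain that they keep the uniform bound because their proofs need bounded point evaluations. We ask how far their theorem extends in this direction, along the whole scale
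\begin{equation}\label{Lp}
\int_\X\int_\X\|K(x,x')\|^p\,\md\rho_\X(x)\,\md\rho_\X(x')\le1,\qquad 2\le p<\infty .
\end{equation}
This scale is natural for \eqref{sgd}. Unlike ridge regression, the iteration evaluates $K$ only at pairs of independent inputs, so it makes sense even when $K(x,x)$ is infinite.

Kernels with integrability conditions are studied in \cite{CDT}. Koltchinskii and Gin\'e \cite{KG} showed that square-integrability suffices to recover the spectrum of $L_K$ from the Gram matrix with its diagonal deleted. The learning rates known to us, however, restrict the diagonal. It is bounded in \cite{YP,YS}, and in the heavy-tailed noise theory of \cite{MMMG}. It is subject to a fourth-moment condition on the features in \cite{DB,Li}, and to finitely many moments in the ridge regression bounds of \cite{BK}. Stochastic gradients of infinite variance are treated in \cite{Wang,FHL}, and we follow those works in estimating a moment of the error of order below two. Their hypotheses concern the norm of the gradient, which here is a norm in the reproducing kernel Hilbert space (RKHS) and is not controlled by \eqref{Lp}. The paper \cite{FHL} also gives lower bounds for nonincreasing schedules, for nonconvex objectives.

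Our answer involves warm-up, that is, step sizes that increase. In the kernel regression model of Li et al.\ \cite{Li}, which has hypercontractive features, the optimal schedules are nonincreasing. Topollai and Choromanska \cite{TC} observe that sampling noise makes the order of the step sizes matter in Gaussian least squares, and give an example in which warm-up helps. We know of no earlier result in which warm-up improves the exponent of a least-squares rate over every nonincreasing schedule.

Our contributions are as follows.
\begin{itemize}
\item For all $p>2$ and $r>0$ we determine the best worst-case exponent of \eqref{sgd} under \eqref{Lp}, for both noise conditions of \cite{YS}. The upper and lower bounds match up to constants, except for a logarithmic factor at $r=3/2$.
\item We determine the best exponent for nonincreasing step sizes, and hence exactly when warm-up is needed. Up to logarithms, one fixed problem realizes both exponents, for all horizons and all schedules.
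\item Under the square-integrability condition of the footnote, the step sizes of \cite{YS} can diverge. For no finite $p$ can any estimator beat $T^{-r/(r+1)}$, and we identify the values of $p$ for which \eqref{sgd} reaches this exponent.
\end{itemize}

Section \ref{sec:results} states the results, and Section \ref{sec:discussion} discusses examples and limitations. Section \ref{sec:proofs} derives the theorems from auxiliary estimates, which are proved in the Appendix.

\section{Main Theoretical Results}\label{sec:results}

\subsection{Notation and Assumptions}

Constants $c,C>0$, and those implicit in $\lesssim$, depend only on $p$ and $r$. We write $s_t=\eta_1+\dots+\eta_t$, $s_0=0$, and $|\eta|_m=(\sum_{t\le T}\eta_t^m)^{1/m}$. A \emph{problem} is a pair $(K,\rho)$ together with its spaces $\X$ and $\Y$.

\begin{assumption}\label{A1}
The map $(x,x')\mapsto K(x,x')y$ is measurable for each $y\in\Y$, $K(x,x')^*=K(x',x)$, condition \eqref{Lp} holds, and $L_Kf=\int K(\cdot,x)f(x)\,\md\rho_\X(x)$ is a nonnegative operator on $L^2$.
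\end{assumption}

By H\"older's inequality, $L_K$ maps $L^{p/(p-1)}$ to $L^p$ with norm at most one. Hence $0\preceq L_K\preceq I$ on $L^2$. For a Mercer kernel nonnegativity is automatic: it holds for functions supported in $\{x:\|K(x,x)\|\le N\}$, and these are dense as $N$ varies.

\begin{assumption}\label{A2}
$h^\dagger=L_K^rg^\dagger$ with $\|g^\dagger\|_2\le1$.
\end{assumption}

\begin{assumption}\label{A3}
$\be[\|y-h^\dagger(x)\|_\Y^2\mid x]\le1$ almost surely.
\end{assumption}

Let $\cP_{p,r}$ be the class of problems satisfying the three assumptions. Let $\cP^0_{p,r}$ be the larger class in which Assumption \ref{A3} is weakened to $\be\|y-h^\dagger(x)\|_\Y^2\le1$. Bounds other than one reduce to these by rescaling the kernel, the step sizes and the outputs.

\begin{definition}
A \emph{scheme} of horizon $T$ consists of deterministic step sizes $\eta_1,\dots,\eta_T\ge0$ and an output $\bar h$. The output is either the last iterate $h_{T+1}$ or, provided all $\eta_t\le1$, a deterministic convex combination $\sum_{t=0}^T\nu_th_{t+1}$.
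\end{definition}

Put
\[
a=1-\frac2p,\qquad b=\min\Bigl\{r,\frac12\Bigr\},\qquad \gamma=a\Bigl(b+\frac12\Bigr),
\]
and define three exponents:
\[
\alpha_*=\min\Bigl\{\frac r{r+1},\frac{2\gamma r}{1+b},2\gamma\Bigr\},\qquad
\alpha_\downarrow=\min\Bigl\{\frac r{r+1},\frac{2\gamma r}{1+b},\frac{2\gamma r}{r+\gamma}\Bigr\},\qquad
\alpha_0=\frac{ar}{r+1}.
\]

\subsection{Upper and Lower Bounds for the Prediction Error}

In this subsection $2<p<\infty$ and $r>0$.

\begin{theorem}\label{thm:upper}
For $T\ge T_0(p,r)$ there are step sizes, depending only on $p,r,T$, such that for every $\delta\in(0,1)$,
\[
\bp\bigl(\|h_{T+1}-h^\dagger\|_2^2\le C\delta^{-2}T^{-\alpha}\bigr)\ge1-\delta
\]
in each of the following cases:
\begin{itemize}
\item[(1)] $\alpha=\alpha_*$, for all problems in $\cP_{p,r}$, with nondecreasing step sizes;
\item[(2)] $\alpha=\alpha_\downarrow$, for all problems in $\cP_{p,r}$, with constant step sizes;
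\item[(3)] $\alpha=\alpha_0$, for all problems in $\cP^0_{p,r}$, with constant step sizes.
\end{itemize}
The bound carries an extra factor $\log^2T$ in (1) if $r=3/2$, and in (2) if $r+a=3/2$. Moreover, if $p\ge\max\{4,2+1/r\}$, constant step sizes give $\be\|h_{T+1}-h^\dagger\|_2^2\le CT^{-r/(r+1)}$ on $\cP_{p,r}$.
\end{theorem}

None of the three exponents can be improved.

\begin{theorem}\label{thm:lower}
For every scheme of horizon $T\ge2$ there is a problem, with a scalar Mercer kernel on a finite set, for which
\[
\bp\bigl(\|\bar h-h^\dagger\|_2^2\ge cT^{-\alpha}\bigr)\ge\tfrac1{10}.
\]
This holds in each of the following cases:
\begin{itemize}
\item[(1)] $\alpha=\alpha_*$, with a problem in $\cP_{p,r}$;
\item[(2)] $\alpha=\alpha_\downarrow$, with a problem in $\cP_{p,r}$, if $\eta_1\ge\dots\ge\eta_T$;
\item[(3)] $\alpha=\alpha_0$, with a problem in $\cP^0_{p,r}$.
\end{itemize}
\end{theorem}

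Here the hard problem depends on the scheme. The next theorem removes that dependence, so that tuning the schedule to the problem does not help.

\begin{theorem}\label{thm:single}
There is one problem in $\cP_{p,r}$, with $\X$ countable, $\Y=\ell^2$ and $K$ Mercer, such that every scheme of every horizon $T\ge2$ satisfies
\[
\bp\bigl(\|\bar h-h^\dagger\|_2^2\ge cT^{-\alpha_*}(\log T)^{-6r-3}\bigr)\ge\tfrac1{10}.
\]
For nonincreasing step sizes the same holds with $\alpha_\downarrow$ in place of $\alpha_*$.
\end{theorem}

The first entry of $\alpha_*$ limits every method. It is the exponent of \cite{CD} evaluated formally at eigenvalue decay $j^{-1/2}$, and follows from a standard Assouad argument \cite{Tsy}.

\begin{proposition}\label{prop:minimax}
For every $T\ge1$ there are a scalar Mercer kernel $K$ and a marginal $\rho_\X$ with the following property. For every estimator $\hat h$, some problem in $\cP_{p,r}$ with this kernel and marginal satisfies $\bp(\|\hat h-h^\dagger\|_2^2\ge cT^{-r/(r+1)})\ge1/7$.
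\end{proposition}

In particular, the exponent $2r/(2r+1)$ of \cite{YS} is not approached as $p\to\infty$. The following table spells out $\alpha_*$, and the range in which it equals $r/(r+1)$ and is therefore the minimax exponent.
\begin{center}
\begin{tabular}{ccc}
\toprule
regularity & $\alpha_*$ & $\alpha_*=\frac r{r+1}$ if and only if\\
\midrule
$0<r\le\frac12$ & $\min\{\frac r{r+1},\frac{ar(2r+1)}{r+1}\}$ & $p\ge2+\frac1r$\\[4pt]
$\frac12\le r\le\frac32$ & $\min\{\frac r{r+1},\frac{4ar}3\}$ & $p\ge\frac{8(r+1)}{4r+1}$\\[4pt]
$r\ge\frac32$ & $\min\{\frac r{r+1},2a\}$ & $p\ge\frac{4(r+1)}{r+2}$\\
\bottomrule
\end{tabular}
\end{center}
Comparing the entries of the two minima also gives
\[
\alpha_\downarrow<\alpha_*\quad\Longleftrightarrow\quad \frac32-r<1-\frac2p<\frac r{2r+1}.
\]
Thus for every $2<p<4$, warm-up is needed once $r$ is large enough. For $(p,r)=(3,2)$ we have $\alpha_\downarrow=4/7$, while $\alpha_*=2/3$ is the minimax exponent.

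\section{Discussion and Examples}\label{sec:discussion}

\subsection{Divergence for a Square-Integrable Kernel}

Since $\alpha_*\to0$ as $p\downarrow2$, no algebraic rate holds uniformly under square-integrability. A simple example shows that convergence itself can fail.

\begin{proposition}
Let $\X=\{1,2,\dots\}$, $\rho_\X(\{k\})=2^{-k}$, $y\equiv1$, and $K(j,k)=\mathbf 1_{j=k}\,2^{k-1}/k$. Then $K$ is Mercer, \eqref{Lp} holds with $p=2$, and $h^\dagger\in\operatorname{ran}L_K^r$ for all $r>0$. For every $\eta>0$ and $0<\theta<1$, both $\eta_t=\eta t^{-\theta}$ and $\eta_t=\eta T^{-\theta}$ give $\|h_{T+1}-h^\dagger\|_2\to\infty$ in probability.
\end{proposition}

\begin{proof}
The operator $L_K$ is multiplication by $1/(2k)$. The first claims follow from $\sum(2k)^{-2}<1$ and $\sum2^{-k}(2k)^{2r}<\infty$. Let $k=\lceil\frac{1+\theta}2\log_2T\rceil$. For large $T$ we have $\eta_tK(k,k)\ge3$ for all $t\le T$, so each visit to $k$ at least doubles $|h_t(k)-1|$. With probability tending to one there are at least $n=T^{(1-\theta)/2}/4$ visits. The squared error is then at least $2^{-k}4^n$, which tends to infinity.
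\end{proof}

\subsection{Kernels with a Large or Singular Diagonal}

The encoder--decoder framework of \cite{YS} allows dot-product kernels with a bounded diagonal. Suppose instead that the encoded input is standard Gaussian in $\mathbb R^m$, as for whitened principal components of a Gaussian field, and take $K(x,x')=\exp(\langle x,x'\rangle/\sqrt m)\,I$. The diagonal is typically of order $e^{\sqrt m}$. In contrast,
\[
\be\|K(x,x')\|^p=(1-p^2/m)^{-m/2}\le e^{p^2}\qquad(m\ge2p^2).
\]
Under Assumptions \ref{A2} and \ref{A3}, Theorem \ref{thm:upper} therefore applies with constants independent of $m$.

The theorem also applies, after scaling, to the Riesz kernel $|x-x'|^{-\tau}I$ on $[0,1]^m$, when $0<\tau<m/p$ and $\rho_\X$ has a bounded density. Here $L_K\succeq0$ because the kernel is a mixture of Gaussian kernels, and the value assigned on the diagonal is irrelevant.

\subsection{The Role of Warm-Up, and Limitations}

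The mechanism behind the lower bounds is as follows. Condition \eqref{Lp} allows kernels for which each update leaves a component of the error that later updates do not remove. That component is proportional to the step size and to the current residual, and is largest at rare inputs. A nonincreasing schedule takes its largest steps while the residual is still large. Warm-up reduces the residual first.

The same kernels show that three other features of \cite{YS} are lost, as we verify in Subsection \ref{sec:lost}. For the last iterate, uniformly over $\cP_{p,r}$:
\begin{itemize}
\item[(a)] no step-size sequence chosen independently of $T$ makes the error tend to zero;
\item[(b)] if some step is nonzero, there is no bound in the RKHS norm, nor in any interpolation norm $\|L_K^{-\beta/2}\cdot\|_2$ with $\beta>0$;
\item[(c)] if some step is nonzero and $p<\max\{4,2+1/r\}$, there is no bound on the expected prediction error.
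\end{itemize}
Statement (c) is the reason for stating Theorem \ref{thm:upper} in probability.

We do not determine the logarithmic factors at $r=3/2$ and $r+a=3/2$. When $\alpha_*<r/(r+1)$, we do not determine the minimax risk over all estimators. In particular, Theorems \ref{thm:lower} and \ref{thm:single} do not cover data-dependent steps such as clipping.

\section{Proofs of the Main Theorems}\label{sec:proofs}

\subsection{Upper Bounds}

We treat the two noise conditions together. For $\cP_{p,r}$ we use $b$ and $\gamma$ as above and suppose that $\gamma\le1/2$. For $\cP^0_{p,r}$ we use instead $b=0$ and $\gamma=a/2$. In both cases $\gamma=a(b+1/2)$, and we put $q=1/(1-\gamma)\in(1,2]$.

The RKHS is replaced by a weighted $L^2$ space. Define
\[
w(x)=\Bigl(\int\|K(x',x)\|^p\,\md\rho_\X(x')\Bigr)^{1/p},\qquad W=w^{b(p-2)},
\]
so that $\|w\|_p\le1$. Let $\cG$ be the Hilbert space with norm $\|f\|_\cG^2=\|f\|_2^2+\|Wf\|_2^2$.

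\begin{lemma}\label{lem:weight}
Under Assumption \ref{A1}:
\begin{itemize}
\item[(1)] $\|K(\cdot,x)y\|_\cG\le\sqrt2\,w(x)\|y\|_\Y$;
\item[(2)] $\|L_K^bf\|_\cG\le\sqrt2\,\|f\|_2$;
\item[(3)] $\|wf\|_q\le\|f\|_\cG$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:upper}
Let $S=1+s_T$ and $B=\bigl(\sum_{t\le T}\eta_t^q(1+s_{t-1})^{-q(r-b)}\bigr)^{1/q}$. Let $V=|\eta|_2$ for the class $\cP_{p,r}$, and $V=|\eta|_q$ for the class $\cP^0_{p,r}$. There is $c_0\in(0,1]$ such that $S^b|\eta|_q\le c_0$ implies
\[
\bigl(\be\|h_{T+1}-h^\dagger\|_2^q\bigr)^{1/q}\lesssim S^{-r}+V+B .
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The condition $p\ge\max\{4,2+1/r\}$ means $\gamma\ge1/2$. In that case, for (1) and (2), we decrease $p$ until $\gamma=1/2$. This enlarges the class and leaves $\alpha_*=\alpha_\downarrow=r/(r+1)$.

In each case let $A=c_1T^{\alpha/(2r)}$ with $c_1\le1$ small, and let $T$ be so large that $A\ge1$. Our schedules will satisfy
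\begin{equation}\label{sizes}
A\le S\le2A,\qquad |\eta|_2\lesssim AT^{-1/2},\qquad |\eta|_q\lesssim AT^{-\gamma}.
\end{equation}
Since $\alpha\le2\gamma r/(1+b)$, we have $A^{1+b}T^{-\gamma}\le c_1$. So Proposition \ref{prop:upper} applies if $c_1$ is small. Since $\alpha\le r/(r+1)$, we also have $AT^{-1/2}\le A^{-r}$. By Markov's inequality it suffices to show $V+B\lesssim A^{-r}$, up to a factor $\log T$ in the exceptional cases.

\emph{Case (3).} Take $\eta_t=A/T$, which satisfies \eqref{sizes}. Then $B\le V=AT^{-a/2}\le A^{-r}$.

\emph{Case (2).} Take $\eta_t=A/T$ again. Comparison with an integral gives
\[
B\lesssim\Bigl(\frac AT\Bigr)^\gamma\Bigl(\int_0^A(1+u)^{-q(r-b)}\,\md u\Bigr)^{1/q}
\lesssim T^{-\gamma}A^{1+b-r}+\ell\Bigl(\frac AT\Bigr)^\gamma .
\]
Here $\ell=\log(2+A)$ if $q(r-b)=1$, which means $r+a=3/2$, and $\ell=1$ otherwise. The first term is at most $A^{-r}$. So is $(A/T)^\gamma$, because $\alpha_\downarrow\le2\gamma r/(r+\gamma)$.

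If $\gamma=1/2$, then $q=2$ and $\ell(A/T)^{1/2}\lesssim AT^{-1/2}$. This proves the bound in expectation, and also case (1) for this $\gamma$.

\emph{Case (1).} Let $J=\lfloor\log_2A\rfloor$, and for $0\le j\le J$ put
\[
\varpi_j=\frac1{(j+3)^2}+\frac1{(J-j+3)^2}+\frac1{J+1},\qquad n_j=\lceil T\varpi_j/4\rceil .
\]
Since $\sum_j\varpi_j\le2$, we have $\sum_jn_j\le T$ for large $T$. Increase $n_0$ until the sum equals $T$. Run stages $j=0,\dots,J$ in order, where stage $j$ consists of $n_j$ steps of size $2^j/n_j$. From $\varpi_{j+1}\le2\varpi_j$ we get $n_{j+1}\le2n_j$, so the step sizes are nondecreasing.

We have $S=2^{J+1}$, and for $m\in\{q,2\}$,
\[
|\eta|_m^m=\sum_jn_j^{1-m}2^{jm}\lesssim T^{1-m}\sum_j(J-j+3)^{2}\,2^{jm}\lesssim T^{1-m}A^m .
\]
This is \eqref{sizes}. Throughout stage $j$ we have $1+s_{t-1}\ge2^j$, and hence
\[
B^q\lesssim T^{1-q}\sum_j\varpi_j^{1-q}\,2^{jq(1+b-r)} .
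\]
Bound $\varpi_j$ below by its first, second or third summand according as $r>3/2$, $r<3/2$ or $r=3/2$. This gives $B\lesssim T^{-\gamma}$, $B\lesssim T^{-\gamma}A^{1+b-r}$ and $B\lesssim T^{-\gamma}(J+1)$, respectively. Finally, $T^{-\gamma}\le A^{-r}$ because $\alpha_*\le2\gamma$.
\end{proof}

\subsection{Lower Bounds}

From here on $b$ and $\gamma$ have the values of Section \ref{sec:results}. Fix a scheme, taking $\nu_T=1$ if its output is the last iterate. Put
\[
\bar\nu_t=\sum_{i\ge t}\nu_i,\qquad T'=\max\{t\ge0:\bar\nu_t\ge1/2\},\qquad \bar s=s_{T'} .
\]

Our test problems have inputs $x=(\omega,z)\in\{0,1\}\times\{-1,1\}^d$, where $d\ge400T^2$. The coordinates are independent, $z$ is uniform, and $\bp(\omega=1)=\pi\le1/2$. For $\lambda\ge0$ and a function $\phi\ge0$ of $\omega$ with $\|\phi\|_2=1$, let
\begin{equation}\label{test}
K(x,x')=\lambda\phi(\omega)\phi(\omega')+c_p\,v(\omega)v(\omega')\frac{\langle z,z'\rangle}{\sqrt d},\qquad h^\dagger=\lambda^r\phi ,
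\end{equation}
where $v(0)=1$, $v(1)=\pi^{-1/p}$ and $c_p=1/(4\sqrt p)$.

We have $1\le\|v\|_2^2\le\|v\|_p^2\le2$, and Khintchine's inequality gives $\|\langle z,z'\rangle\|_p\le\sqrt{pd}$. Hence \eqref{Lp} holds whenever $\lambda\|\phi\|_p^2\le1/2$. Since $L_K\phi=\lambda\phi$, Assumption \ref{A2} holds.

Write $R_t=y_t-h_t(x_t)$. The iterates have the form $h_t(\omega,z)=m_t\phi(\omega)+v(\omega)\langle D_t,z\rangle$, with
\[
m_t=\lambda\sum_{j<t}\eta_jR_j\phi(\omega_j),\qquad D_t=\frac{c_p}{\sqrt d}\sum_{j<t}\eta_jR_jv(\omega_j)z_j .
\]
The next lemma says that the terms of $D_t$ cannot cancel.

\begin{lemma}\label{lem:memory}
Let $Q=\bigl(\sum_{t\le T'}\eta_t^2R_t^2v(\omega_t)^2\bigr)^{1/2}$. There is an event $G$, determined by $z_1,\dots,z_T$, with $\bp(G)\ge0.99$, on which
\[
\|\bar h-h^\dagger\|_2\ge c_pQ/3\qquad\text{and}\qquad |D_t|\le Q\quad\text{for all }t\le T'.
\]
\end{lemma}

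\begin{proposition}\label{prop:lower}
For $T\ge2$ there are families $\cF_T\subset\cP_{p,r}$ and $\cF_T^0\subset\cP^0_{p,r}$, with $\cF_T\subset\cF_T^0$, each consisting of at most $C\log T$ problems with scalar Mercer kernels on finite sets, such that the following holds. Given a scheme of horizon $T$, let $\varepsilon$ be the largest $u$ for which $\bp(\|\bar h-h^\dagger\|_2\ge u)\ge1/10$ on some member of $\cF_T$. Define $\varepsilon_0\ge\varepsilon$ in the same way from $\cF^0_T$. Then:
\begin{itemize}
\item[(1)] $\varepsilon\gtrsim(\sum_{t\le T'}\eta_t^2)^{1/2}\ge\bar s\,T^{-1/2}$;
\item[(2)] $\varepsilon\gtrsim(1+\bar s)^{-r}$;
\item[(3)] $\varepsilon\gtrsim s^{-r}\min\{1,s^{1+b}N^{-\gamma}\}$ whenever $s\in\{1,T^{\gamma/(1+b)}\}$, $N\le T'$ and $s_N\ge s$;
\item[(4)] $\varepsilon_0\gtrsim\bar s\,T^{-a/2}$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
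We use the four parts of Proposition \ref{prop:lower}. If $\bar s<1$, part (2) gives $\varepsilon\gtrsim1$. Suppose therefore that $\bar s\ge1$.

Parts (1) and (2) give $\varepsilon^2\gtrsim\max\{\bar s^2/T,\bar s^{-2r}\}\ge T^{-r/(r+1)}$. Next let $s=T^{\gamma/(1+b)}$. Then $\varepsilon\gtrsim s^{-r}$, by part (2) if $\bar s<s$, and by part (3) with $N=T'$ otherwise. Part (3) with $s=1$ and $N=T'$ gives $\varepsilon\gtrsim T^{-\gamma}$. Together, these bounds show that $\varepsilon^2\gtrsim T^{-\alpha_*}$.

If the step sizes are nonincreasing, then $s_N\ge N\bar s/T'$ for $N\le T'$. So part (3) applies with $s=1$ and $N=\lceil T'/\bar s\rceil$. Combined with part (2), it gives
\[
\varepsilon\gtrsim\max\bigl\{\min\{1,\bar s/T\}^\gamma,\ \bar s^{-r}\bigr\}\ge T^{-\gamma r/(r+\gamma)} .
\]
Hence $\varepsilon^2\gtrsim T^{-\alpha_\downarrow}$. Finally, parts (2) and (4) give $\varepsilon_0^2\gtrsim\max\{\bar s^2T^{-a},\bar s^{-2r}\}\ge T^{-\alpha_0}$.
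\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
For $k\ge1$, list the members of $\cF_{2^k}$ as $(K_i,\rho_i)$, $1\le i\le M_k$, where $M_k\le Ck$. Let $\X_k$ be the product of their input sets, and let $\X$ be the disjoint union of the $\X_k$ with the discrete topology. Put
\[
\mu_k=\frac1{k(k+1)},\qquad \tau_k=M_k^{-1/2}(\mu_k/M_k)^r .
\]
To sample from $\rho$, draw a label $k$ with probability $\mu_k$, and then independent pairs $(x^i,y^i)\sim\rho_i$. Set $x=(x^i)_i\in\X_k$ and $y=\tau_k(y^1,\dots,y^{M_k},0,\dots)$. For $x,\tilde x\in\X_k$ let
\[
K(x,\tilde x)=M_k^{-1}\operatorname{diag}\bigl(K_1(x^1,\tilde x^1),\dots,K_{M_k}(x^{M_k},\tilde x^{M_k}),0,\dots\bigr),
\]
and let $K$ vanish between different blocks.

This is a Mercer kernel. By the triangle inequality in $L^p$, the integral in \eqref{Lp} is at most $\sum_k\mu_k^2\le1$. The conditional variance is at most $\tau_k^2M_k\le1$. Consider the functions that are supported on $\X_k$, depend only on $x^i$, and take values in the $i$th coordinate axis. On this subspace $L_K$ acts as $(\mu_k/M_k)L_{K_i}$. Therefore $h^\dagger=L_K^rg^\dagger$ with
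\[
\|g^\dagger\|_2^2\le\sum_k\mu_kM_k\tau_k^2(M_k/\mu_k)^{2r}=1,
\]
and the problem lies in $\cP_{p,r}$.

Given a scheme of horizon $T$, let $k=\lceil\log_2T\rceil$ and condition on the labels of all samples. On $\X_k$, the $i$th coordinate of $h_t/\tau_k$ follows \eqref{sgd} for $(K_i,\rho_i)$ with step $\eta_t/M_k$ at the times labeled $k$, and does not move at other times. Deleting those other times and appending zero steps gives a scheme of horizon $2^k$. It is the same for every $i$, and its steps are nonincreasing if the original ones are.

By the preceding proof, for some $i$ its squared error is at least $c2^{-k\alpha}$ with conditional probability at least $1/10$, where $\alpha$ is $\alpha_*$ or $\alpha_\downarrow$ as appropriate. This error enters $\|\bar h-h^\dagger\|_2^2$ with the factor $\mu_k\tau_k^2=(\mu_k/M_k)^{2r+1}\gtrsim k^{-6r-3}$. Averaging over the labels completes the proof.
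\end{proof}

\subsection{Verification of Statements (a)--(c)}\label{sec:lost}

For the last iterate, $T'=T$. Statement (a) follows from Proposition \ref{prop:lower}(1), or from part (2) if all steps vanish.

The problem used for part (1) in Appendix \ref{app:lower} is \eqref{test} with $\lambda=0$. Its error lies in an eigenspace of $L_K$ with eigenvalue at most $2c_p/\sqrt d$, and the lower bound is uniform in $d$. Letting $d\to\infty$ gives (b).

For (c), use the noiseless problem \eqref{params} of Appendix \ref{app:lower} with $s=1$. Let $t$ be the first index with $\eta_t>0$, so that $h_t=0$. On $G\cap\{\omega_t=1\}$, which has probability at least $0.99\pi$, Lemma \ref{lem:memory} and \eqref{facts} bound the squared error below by $c\eta_t^2\pi^{2\gamma-2}$. When $\gamma<1/2$, its expectation is unbounded as $\pi\to0$.

\appendix
\section*{Appendix}

\section{Proofs of Lemma \ref{lem:weight} and Proposition \ref{prop:upper}}

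We use two classical facts. The Cordes inequality \cite{Cor} states that $\|A^tB^t\|\le\|AB\|^t$ for bounded nonnegative operators $A,B$ and $0\le t\le1$. Burkholder's square function inequality \cite{Bur} implies that martingale differences $d_t$ in a Hilbert space satisfy
\begin{equation}\label{burk}
\be\Bigl\|\sum_td_t\Bigr\|^q\le C_q\sum_t\be\|d_t\|^q,\qquad 1<q\le2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
(1) We have $W^{2/a}=w^{2bp}$ and $2b\le1$, so $\|W\|_{2/a}\le1$. Since $1/2=a/2+1/p$, H\"older's inequality gives $\|f\|_\cG\le\sqrt2\|f\|_p$. Apply this to $f=K(\cdot,x)y$.

(2) Let $M$ be multiplication by $\psi=\min\{w,N\}^{(p-2)/2}$, and note that $\|\psi\|_{2/a}\le1$. Since $1-1/p=a/2+1/2$,
\[
\|L_K^{1/2}Mf\|_2^2=\langle L_K(\psi f),\psi f\rangle\le\|\psi f\|_{p/(p-1)}^2\le\|f\|_2^2 .
\]
Thus $\|ML_K^{1/2}\|\le1$, and the Cordes inequality gives $\|M^{2b}L_K^b\|\le1$. Letting $N\to\infty$ yields $\|WL_K^bf\|_2\le\|f\|_2$ by monotone convergence. Also $\|L_K^bf\|_2\le\|f\|_2$.

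(3) Write $w=w^\vartheta W$ with $\vartheta=1-b(p-2)$. Then $\vartheta/p=1/2-\gamma\ge0$, so $1/q=\vartheta/p+1/2$. H\"older's inequality gives $\|wf\|_q\le\|w\|_p^\vartheta\|Wf\|_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
The hypothesis gives $\eta_t\le1$. So $P_{t,n}=\prod_{t<j\le n}(I-\eta_jL_K)$ is a contraction on $L^2$. For $0\le\lambda\le1$,
\[
0\le1-\prod_{t<j\le n}(1-\eta_j\lambda)\le\min\{1,S\lambda\}\le(S\lambda)^b .
\]
Hence $I-P_{t,n}=L_K^bH$ for an operator $H$ of norm at most $S^b$ on $L^2$. Lemma \ref{lem:weight}(2) now gives
\begin{equation}\label{propagator}
\|P_{t,n}f\|_\cG\le3S^b\|f\|_\cG .
\end{equation}
Let $f_t=P_{0,t-1}h^\dagger$. For $0\le\tau\le r$ we have $\sup_{0\le\lambda\le1}\lambda^\tau e^{-\lambda s}\lesssim(1+s)^{-\tau}$. With Assumption \ref{A2} and Lemma \ref{lem:weight}(2), this gives
\begin{equation}\label{bias}
\|f_{T+1}\|_2\lesssim S^{-r},\qquad \|f_t\|_\cG\lesssim(1+s_{t-1})^{-(r-b)} .
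\end{equation}

Put $e_t=h^\dagger-h_t$ and $u_t=e_t-f_t$, and define
\[
\xi_t=K(\cdot,x_t)e_t(x_t)-L_Ke_t,\qquad \zeta_t=K(\cdot,x_t)\bigl(y_t-h^\dagger(x_t)\bigr).
\]
Then $e_{t+1}=(I-\eta_tL_K)e_t-\eta_t(\xi_t+\zeta_t)$, and therefore
\begin{equation}\label{duhamel}
u_{n+1}=-\sum_{t\le n}\eta_tP_{t,n}(\xi_t+\zeta_t).
\end{equation}

The sample $(x_t,y_t)$ is independent of $e_t$. Given the past, Lemma \ref{lem:weight}(1) and (3) bound the $q$th moment of $\|K(\cdot,x_t)e_t(x_t)\|_\cG$ by $2^{q/2}\|e_t\|_\cG^q$. By Fubini's theorem the conditional mean of $K(\cdot,x_t)e_t(x_t)$ is $L_Ke_t$. Hence
\[
\be\|\xi_t\|_\cG^q\lesssim\be\|e_t\|_\cG^q\lesssim\|f_t\|_\cG^q+\be\|u_t\|_\cG^q .
\]
On $\cP_{p,r}$ we have $\be\|\zeta_t\|_\cG^2\le2\|w\|_2^2\le2$. On $\cP^0_{p,r}$ we have $1/q=1/p+1/2$, and H\"older's inequality gives $\be\|\zeta_t\|_\cG^q\le2^{q/2}$. By induction, using \eqref{propagator} and \eqref{duhamel}, the quantity $U=\max_{t\le T+1}(\be\|u_t\|_\cG^q)^{1/q}$ is finite. Both $(\xi_t)$ and $(\zeta_t)$ are martingale difference sequences in $\cG$.

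Apply \eqref{burk} to the two sums in \eqref{duhamel}, with exponent $2$ for the sum involving $\zeta_t$ on $\cP_{p,r}$. Doing so first in $\cG$, with \eqref{propagator}, and then in $L^2$, where $P_{t,n}$ is a contraction, we obtain
\[
U\le CS^b\bigl(V+B+|\eta|_qU\bigr),\qquad
(\be\|u_{T+1}\|_2^q)^{1/q}\le C\bigl(V+B+|\eta|_qU\bigr).
\]
If $c_0\le1/(2C)$, the first inequality gives $U\le2CS^b(V+B)$, and so $|\eta|_qU\le V+B$. The second inequality and \eqref{bias} complete the proof.
\end{proof}

\section{Proofs of Lemma \ref{lem:memory} and Proposition \ref{prop:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:memory}]
The matrix $\Gamma=(\langle z_i,z_j\rangle/d)_{i,j\le T}$ satisfies $\be\|\Gamma-I\|_{\mathrm F}^2\le T^2/d$. So $G=\{\|\Gamma-I\|_{\mathrm F}\le1/2\}$ has probability at least $0.99$. On $G$, simultaneously for all real coefficients $\beta_t$,
\[
\frac12\sum_t\beta_t^2\le\frac1d\Bigl|\sum_t\beta_tz_t\Bigr|^2\le\frac32\sum_t\beta_t^2 .
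\]
The upper inequality gives $|D_t|\le Q$. Next, $\bar h-h^\dagger$ is the orthogonal sum of a multiple of $\phi$ and of $v(\omega)\langle\bar D,z\rangle$, where $\bar D=c_pd^{-1/2}\sum_t\bar\nu_t\eta_tR_tv(\omega_t)z_t$. Since $\|v\|_2\ge1$ and $\bar\nu_t\ge1/2$ for $t\le T'$, the lower inequality gives $\|\bar h-h^\dagger\|_2^2\ge|\bar D|^2\ge c_p^2Q^2/8$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Take $d=400T^2$. The family $\cF_T$ consists of all problems that can occur in parts (1)--(3) below, and $\cF_T^0$ also contains those of part (4). In each part the only parameter depending on the scheme is a power of $1/2$ that is at least $1/(4T+4)$. So both families have $O(\log T)$ members.

\medskip
\emph{Part (1).} In \eqref{test} let $\lambda=0$ and $\pi=1/2$, and let $y$ be an independent random sign. Let $\beta_t$ be the indicator that $y_t$ is opposite in sign to $h_t(x_t)$, counting zero as positive. The $\beta_t$ are independent fair coins, and $|R_t|\ge\beta_t$. By symmetry, $\sum_{t\le T'}\eta_t^2\beta_t\ge\frac12\sum_{t\le T'}\eta_t^2$ with probability at least $1/2$. Since $v\ge1$, Lemma \ref{lem:memory} gives the claim.

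\medskip
\emph{Part (2).} If $\bar s>T$, this follows from part (1). Otherwise let $\X$ be a single point, $K=\lambda$ and $y=\lambda^r$, where $\lambda$ is a power of $1/2$ with $1/4<\lambda(1+\bar s)\le1/2$. Then
\[
h^\dagger-\bar h=\lambda^r\sum_{t=0}^T\nu_t\prod_{j\le t}(1-\eta_j\lambda).
\]
The products with $t\le T'$ are at least $1/2$ and have total weight at least $1/2$. If $T'<T$, all steps are at most one, so the remaining products are nonnegative. The error is thus at least $\lambda^r/4$.

\medskip
\emph{Part (3).} We may assume that $N$ is the first index with $s_N\ge s$. Let $\eta_{(1)}\ge\dots\ge\eta_{(N)}$ be the first $N$ step sizes in decreasing order. We first show that, for every $n\le N$,
\begin{equation}\label{kick}
\varepsilon\gtrsim s^{-r}\min\bigl\{1,\ \eta_{(n)}\,n^{1-a/2}\min\{1,sn^{-a}\}^b\bigr\}.
\end{equation}

\emph{Choice of the problem.} Let $\pi$ be the power of $1/2$ with $1/(2n)\le\pi<1/n$. Put $\chi=\min\{1,s\pi^a\}$ and $\Delta=(100s)^{-r}$. In \eqref{test} take $y=h^\dagger(x)$ and
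\begin{equation}\label{params}
\phi(1)^2=\frac\tau\pi,\quad \phi(0)^2=\frac{1-\tau}{1-\pi},\qquad
(\lambda,\tau)=\begin{cases}(1/(100s),\ \chi),&r\ge1/2,\\ (\chi/(100s),\ 1),&r<1/2.\end{cases}
\end{equation}
Then $\lambda\|\phi\|_p^2\le\lambda(2+\tau\pi^{-a})\le3/100$, so the problem lies in $\cP_{p,r}$. In both cases,
\begin{equation}\label{facts}
\lambda s\le\frac1{100},\qquad \lambda s\Delta\le\frac{\lambda^r}{100},\qquad
\lambda^r\phi(1)v(1)=\Delta\,\chi^b\,\pi^{a/2-1}.
\end{equation}
For $r<1/2$ the middle inequality uses $\chi\le\chi^r$.

\emph{The target is not learned before time $N$.} The residual is
\[
R_t=(\lambda^r-m_t)\phi(\omega_t)-v(\omega_t)\langle D_t,z_t\rangle .
\]
The event $E_t=\{|m_t|\le\lambda^r/2,\ |D_t|\le\Delta\}$ is determined by the first $t-1$ samples. On it,
\[
\be\bigl[|R_t|\phi(\omega_t)\bigm|\text{past}\bigr]\le\tfrac32\lambda^r+\|\phi\|_2\|v\|_2\Delta\le\tfrac32\lambda^r+\sqrt2\,\Delta .
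\]
Let $Z=\lambda\sum_{t<N}\eta_t|R_t|\phi(\omega_t)\mathbf 1_{E_t}$. Since $s_{N-1}<s$, \eqref{facts} gives $\be Z\le0.03\lambda^r$. Hence $\bp(Z>\lambda^r/2)\le0.06$.

On $G\cap\{Z\le\lambda^r/2\}\cap\{Q\le\Delta\}$, all of $E_1,\dots,E_N$ hold. Indeed, $|D_t|\le Q\le\Delta$ by Lemma \ref{lem:memory}, and $E_1,\dots,E_{t-1}$ together imply $|m_t|\le Z$.

\emph{A rare input meets a large step.} Fix $n$ indices $t\le N$ with $\eta_t\ge\eta_{(n)}$, and let $t_*$ be the first of them with $\omega_t=1$. It exists with probability at least $1-e^{-1/2}$. Given all the $\omega_t$ and the $z_t$ with $t<t_*$, the variable $\langle D_{t_*},z_{t_*}\rangle$ is symmetric. So it is nonpositive with conditional probability at least $1/2$. If it is, and if $E_{t_*}$ holds, then $R_{t_*}\ge\lambda^r\phi(1)/2$.

Consequently, with probability at least $\frac12(1-e^{-1/2})-0.06-0.01>1/10$, the event $G$ holds and
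\[
Q\ge\min\bigl\{\Delta,\ \tfrac12\eta_{(n)}\lambda^r\phi(1)v(1)\bigr\}.
\]
Lemma \ref{lem:memory} and \eqref{facts} now give \eqref{kick}.

\emph{Choice of $n$.} Let $\Lambda=\max_{n\le N}\eta_{(n)}n^{1-a/2}\min\{1,sn^{-a}\}^b$. Then
\[
s\le\sum_{n\le N}\eta_{(n)}\le\Lambda\Bigl(\sum_{n\le s^{1/a}}n^{a/2-1}+s^{-b}\sum_{n\le N}n^{\gamma-1}\Bigr)
\lesssim\Lambda\bigl(s^{1/2}+s^{-b}N^\gamma\bigr).
\]
As $s\ge1$, this gives $\Lambda\gtrsim\min\{1,s^{1+b}N^{-\gamma}\}$. Inserting the maximizing $n$ in \eqref{kick} proves part (3).

\medskip
\emph{Part (4).} Now order the first $T'$ step sizes. For $n\le T'$, choose $\pi$ and $t_*$ as in part (3). In \eqref{test} let $\lambda=0$, and let $y$ be $\pi^{-1/2}\omega$ times an independent random sign. Then $\be y^2=1$, so the problem lies in $\cP^0_{p,r}$. With probability at least $\frac12(1-e^{-1/2})$, the index $t_*$ exists and $|R_{t_*}|\ge\pi^{-1/2}$. Lemma \ref{lem:memory} gives $\varepsilon_0\gtrsim\eta_{(n)}n^{1-a/2}$. Therefore $\bar s\lesssim\varepsilon_0\sum_{n\le T}n^{a/2-1}\lesssim\varepsilon_0T^{a/2}$.
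\end{proof}

\section{Proof of Proposition \ref{prop:minimax}}

\begin{proof}
Let $d=\lceil T^{1/(r+1)}\rceil$, let $x$ be uniform on $\{-1,1\}^d$, and let $K(x,x')=\mu\langle x,x'\rangle$ with $\mu=(pd)^{-1/2}$. Khintchine's inequality gives \eqref{Lp}. For $\sigma\in\{-1,1\}^d$, let $y=\delta\langle\sigma,x\rangle+\epsilon$, where $\epsilon$ is an independent standard Gaussian and $\delta=\mu^r/(2\sqrt d)$. The operator $L_K$ acts as $\mu$ on linear functions, so these problems lie in $\cP_{p,r}$.

If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of the sample is $2T\delta^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Let $\hat\sigma_j$ be the sign of the $L^2$ inner product of $\hat h$ with the $j$th coordinate function. For uniformly random $\sigma$, each $\hat\sigma_j$ is wrong with probability at least $1/4$. The fraction of wrong signs lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. The same is then true for some fixed $\sigma$. On that event, Bessel's inequality gives
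\[
\|\hat h-h^\dagger\|_2^2\ge d\delta^2/8=(pd)^{-r}/32\gtrsim T^{-r/(r+1)} .\qedhere
\]
\end{proof}

\end{document}
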